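# A Sharp Speed Limit for Iterative Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training against large perturbations often fails from a random initialization, yet succeeds when the radius is raised gradually. We determine how gradual the increase has to be. In the multi-dimensional Bernoulli model under $\ell_\infty$ attacks, we analyze gradient descent on both layers of a two-layer pixelwise network of any width, and give nearly matching conditions under which a radius schedule keeps or permanently loses each pixel. With long stages, the outcome depends on whether the largest jump of $\log\frac1{1-\epsilon}$ is below or above the log-odds of the pixel. Hence, for pixels with odds $\Gamma$, about $\log\frac1{1-\epsilon}/\log\Gamma$ stages are necessary and sufficient to reach the optimal robust classifier. This number can be polynomial in the dimension at a fixed radius. We also find the order of the fastest ramp, which is not linear. Finally, we show that large jumps remain fatal when a deep network follows the pixelwise layer, and that a slow ramp preserves the clean loss on any binary dataset.

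## 1. Introduction

Neural networks can be fooled by small changes of their inputs (Szegedy et al., 2014), and the standard defense is adversarial training (Madry et al., 2018). This defense becomes hard to run when the perturbations are large. Shaeiri, Nobahari and Rohban (2020) found that the MNIST training loss stops decreasing at radii above roughly $0.35$, although robust classifiers exist there. Starting from a standard trained model did not help, while starting from a model trained at a smaller radius did. They proposed *iterative adversarial training* (IAT), which raises the radius from epoch to epoch, and left a theoretical explanation as their first open problem.

An explanation should say why one warm start works and another does not. It should also say whether the many stages of IAT are needed at all. We therefore ask:

*How fast can the radius grow before adversarial training breaks down?*

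We answer this question in the Bernoulli model, which Shaeiri et al. use as a model of MNIST. There, thresholding the pixels gives an optimal robust classifier at every radius $\epsilon<1$, so any failure below $1$ is a failure of optimization.

The mechanism is as follows. A first-layer weight stops growing once its unit saturates on the whole perturbation interval. Training at radius $\epsilon$ thus produces weights of size $1/(1-\epsilon)$ and no larger, however long it runs. If this required size jumps by more than the odds of a pixel, the adversary can cancel the evidence of that pixel exactly. The output weights then decay before the first layer catches up.

In Section 4.B we turn this into a two-sided criterion for monotone schedules. It yields the optimal number of stages, the pixels that a given number of stages can retain, and the order of the optimal ramp time. In Section 4.C we treat deep networks.

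## 2. Related Work

Growing radii are used in adversarial training (Cai et al., 2018) and in certified training (Gowal et al., 2019; Shi et al., 2021). The closest analysis is that of Liu et al. (2020). They prove that linear models are driven to a constant classifier at large radii, and show experimentally that a warm-up helps. In their linear setting the constant classifier is a global minimizer, so no schedule can help. In ours, the network can represent an optimal robust classifier, and the schedule decides whether it is found.

The Bernoulli model is due to Schmidt et al. (2018). They show that linear classifiers fail at radii beyond the order of the pixel bias, whereas a fixed thresholding layer succeeds. Madry et al. (2018) observed thresholding filters in trained MNIST networks. We study when training produces these filters.

Convergence and feature-learning guarantees for adversarial training concern a fixed radius, possibly after clean training (Gao et al., 2019; Zhang et al., 2020; Allen-Zhu & Li, 2021; Li & Li, 2024). Mousavi-Hosseini et al. (2024) show that clean feature learning followed by robust tuning of the last layer suffices in multi-index models. Recent work examines the step size (Feng & Paudice, 2026; Sabelli, 2026).

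Outside robustness, Abbe et al. (2023) separate a two-stage curriculum from standard training on parities. Cornacchia and Mossel (2023) show that certain curricula with boundedly many stages fail on Hamming mixtures, and conjecture that a continuous curriculum helps. We know of no earlier matching bounds on the number of stages of a radius schedule.

Two of our tools are borrowed. Theorem 2 uses the duality between moment matching and polynomial approximation (see Wu & Yang, 2016); Bubeck et al. (2019) applied moment matching to robustness. Theorem 3 adapts the Moreau envelope argument of Davis and Drusvyatskiy (2019) to a moving objective.

## 3. Training Method

Inputs lie in $\{\pm1\}^d$ and labels in $\{\pm1\}$. For a radius $\epsilon<1$, the adversarial loss is

$$L_\epsilon(f)=\mathbb E\max_{\|x'-x\|_\infty\le\epsilon}\ell(yf(x')),\qquad \ell(u)=\log(1+e^{-u}).$$

The robust error is the probability that $yf(x')\le0$ for some such $x'$. Radius $0.4$ on pixels scaled to $[0,1]$ corresponds to $\epsilon=0.8$.

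The first layer of our networks has $m$ units per pixel, $h_{ij}=\sigma(w_{ij}x_i)$. Here $\sigma(u)=\max(-1,\min(1,u))$ is the hard tanh, with $\sigma'(u)=\mathbb I(|u|<1)$. Let $\psi$ collect all later parameters. All layers are trained together:

$$w_{s+1}=(1-\eta\lambda)w_s-\eta(g^w_s+e^w_s),\qquad \psi_{s+1}=(1-\eta\Lambda)\psi_s-\eta(g^\psi_s+e^\psi_s).\tag{1}$$

The vector $g_s$ is the expected backpropagated gradient at a worst-case perturbation of radius $\epsilon_s$, with ties broken by any measurable rule. The weight decays are $\lambda$ and $\Lambda$. The error $e_s$ is arbitrary subject to $\|e_s\|_2\le\eta$. Over polynomially many steps, this covers minibatches of polynomial size with high probability.

## 4. Theoretical Results

### A. Basics and definitions

**Definition 1.** In the *Bernoulli model*, $y$ is uniform and $x_i=y\theta_ib_i$, where $\theta\in\{\pm1\}^d$ is fixed. The signs $b_i$ are independent of each other and of $y$. They equal $1$ with probability $p_i=\frac12+t_i$ and $-1$ with probability $q_i=\frac12-t_i$, where $0<t_i\le\frac14$. The *odds* of pixel $i$ are $\Gamma_i=p_i/q_i\in[e^{4t_i},3]$.

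**Definition 2.** A *schedule* is a nondecreasing sequence of radii $\epsilon_s\geq0$ that reaches a final value $\epsilon<1$ at step $s_1$ and stays there. Put $V_s=1/(1-\epsilon_s)$, $V_{-1}=1$ and $V=1/(1-\epsilon)$. A step is *clean* if its radius is $0$. The schedule is *$(\Gamma,\nu)$-slow* if

$$V_s^2\le\Gamma^2\big(V_r^2+\nu\eta(s-r)\big)\qquad\text{for all }-1\le r<s.\tag{2}$$

Thus $\Gamma$ limits sudden jumps, and $\nu$ limits sustained growth.

### B. The multi-dimensional Bernoulli model

We consider the two-layer network $f(x)=\sum_{i,j}a_{ij}\sigma(w_{ij}x_i)$, and write $a_i=(a_{ij})_{j\le m}$.

**Assumption 1.** For some $\delta\in(0,\frac1{10}]$ and some $D\ge\max(100,d,\Lambda,V,\max_i1/t_i)$,

$$\Lambda\ge m\max\Big(\frac3\delta,\sum_it_i^2\Big),\qquad 0<\lambda\le D^{-12},\qquad 0<\eta\le\lambda^4.$$

Initially $a=0$ and $1/D\le|w_{ij}|\le1$.

Weights drawn uniformly from $[-1,1]$ qualify with probability at least $1-dm/D$. Set

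$$c_0=\frac1{1600},\qquad T_0=\Big\lceil\frac{D^{10}}\eta\Big\rceil,\qquad \nu_i^-=\frac{c_0^2\delta t_i}{2\Lambda},\qquad \nu_i^+=\frac{5\sqrt m\,t_i}{\Lambda}.$$

**Theorem 1 (speed limit).** *Under Assumption 1, the following hold.*

1. *Suppose that the first $T_0$ steps are clean and the schedule is $(\Gamma_i^{1-\delta},\nu_i^-)$-slow. Then pixel $i$ is **kept**: from step $s_1+T_0$ on, all its units satisfy $|w_{ij}|\ge(1-6\eta)V$ and $\theta_i\,\mathrm{sign}(w_{ij})\,a_{ij}\ge c_0\delta t_i/\Lambda$.*

2. *Suppose that (2) with parameters $(\Gamma_i^{1+\delta},\nu_i^+)$ fails at step $s$. Then pixel $i$ is **lost**: at every step $u\ge s$, its worst-case contribution to $yf$ has mean at most zero, and $\|a_i\|_2\le e^{-\eta\Lambda(u-s)/2}+\sqrt\eta$.*

3. *Suppose that every pixel falls under part 1 or part 2, and let $I$ be the set of kept pixels. From step $s_1+T_0\log(1/\eta)$ on,*
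$$\Big|f(x')-\sum_{i\in I}c_i\theta_ix_i\Big|\le D^{-10}\qquad\text{for all }x\in\{\pm1\}^d,\ \|x'-x\|_\infty\le\epsilon,$$
*where $c$ minimizes $\mathbb E\,\ell(\sum_{i\in I}c_ib_i)+\frac{\Lambda}{2m}\|c\|_2^2$.*

Training therefore ends at ridge logistic regression on the unperturbed values of the pixels that the schedule has kept.

**Corollary 1 (number of stages).** *Under Assumption 1, the following hold.*

1. *Every schedule with at most $N$ distinct positive radii loses each pixel with $(1+2\delta)\log\Gamma_i\le\frac1N\log V$. From step $s_1$ on, $L_\epsilon$ is at least the conditional entropy of $y$ given the remaining pixels.*

2. *The geometric schedule, which spends $T_0$ steps at each of $V_s=1,V^{1/N},V^{2/N},\dots,V$, keeps each pixel with $(1-\delta)\log\Gamma_i\ge\frac1N\log V$.*

3. *Let $d$ be odd, and let all pixels have bias $t$ and odds $\Gamma$.*
   - *If $N\ge\frac{\log V}{(1-\delta)\log\Gamma}$, the geometric schedule attains robust error equal to the Bayes error, which is at most $e^{-2dt^2}$.*
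   - *If $N\le\frac{\log V}{(1+2\delta)\log\Gamma}$, every schedule with at most $N$ positive radii has $L_\epsilon\ge\log2$ and robust error at least $1/12$ from step $s_1$ on. Its robust error is eventually at least $\frac{\epsilon-2t}{1+\epsilon}$.*

Let $s_0$ be the last clean step, or $-1$ if there is none. The *ramp time* of a schedule is $\tau=\eta(s_1-s_0)$.

**Corollary 2 (ramp time).** *Under Assumption 1, let all pixels have bias $t$, and let $V\ge9$.*

1. *If $\tau<\Lambda V^2/(70\sqrt m\,t)$, every pixel is lost.*
2. *After $T_0$ clean steps, the ramp $V_s^2=\min(V^2,1+\nu^-\eta(s-s_0))$ keeps every pixel, and has $\tau=O(\Lambda V^2/(\delta t))$.*
3. *A ramp that is linear in $\epsilon_s$ loses every pixel unless $\tau=\Omega(\Lambda V^3/(\sqrt m\,t))$.*

**Remark 1.** The lower bounds on $N$ hold for every width and every stage length. The case $N=1$ includes both direct training and training from a standard trained model. For $\lambda=D^{-12}$ and $\eta=\lambda^4$, the successful schedules take polynomially many steps.

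**Remark 2.** Many stages can be needed far from the limiting radius. Take $\epsilon=0.8$, $t=2/\sqrt d$ and small $\delta$. The Bayes error is below $e^{-8}$, and the critical number of stages is about $\log5/(4t)\approx0.2\sqrt d$.

### C. Deep networks

We now put a *head* on top of the first layer. A *tanh head* consists of any number of affine layers with tanh activations, followed by a linear output $\langle a,\cdot\rangle$.

**Theorem 2 (large jumps are fatal at any depth).** *Fix $d$, $m$, a tanh head, its initial weights, and any $\Lambda>0$. There is a constant $C_H$ such that the following holds in every Bernoulli model. Let $|w_{ij}|\le1$ initially, $0<\lambda\le1/C_H$ and $0<\eta\le\lambda^2$. If*
$$V_s\ge C_H\log(1/\lambda)\,V_{s-1}$$
*at some step $s$, then $L_\epsilon\ge\log2-\lambda$ at all steps from $s$ on.*

For $\lambda=V^{-\Theta(1)}$, a successful schedule thus needs at least $(1-o(1))\log V/\log\log V$ stages as $V\to\infty$.

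In the opposite direction, we allow any data and any smooth head $H$. Put $J(h,y;\psi)=\ell(yH(h;\psi))+\frac\Lambda2\|\psi\|^2$. Assume that $J$ and its gradient are $G$-Lipschitz in $(h,\psi)$ on $[-1,1]^d\times\Psi$, where $G\ge1$ and $\Psi$ is a closed convex set containing the iterates. For tanh heads with $\Lambda>0$, this follows from the first step of the proof of Theorem 2.

**Theorem 3 (a slow ramp loses almost nothing).** *Take any distribution on $\{\pm1\}^d\times\{\pm1\}$, $m=1$, $w_i=1$, and any initial head $\psi_0$. Let $\delta\le\frac1{10}$ and $\epsilon\ge\frac12$. Raise the radius linearly from $\epsilon_0=\delta/(G\sqrt d)$ to $\epsilon$ in $T=\lceil54dV^4/(\delta\eta)\rceil$ steps. If $\lambda,\eta\le(\delta/(dGV))^C$ for a sufficiently large absolute constant $C$, then*

$$L_\epsilon(f_T)+\tfrac\Lambda2\|\psi_T\|^2\le L_0(f_0)+\tfrac\Lambda2\|\psi_0\|^2+4\delta.$$

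The first layer is initially the identity on clean inputs, so $f_0$ may be any standard trained smooth classifier.

All proofs are in Appendix A.

## 5. Conclusion and future work

In the Bernoulli model, the intermediate stages of IAT are necessary. Each pixel tolerates jumps up to its own odds, and a larger jump removes it for good. This reproduces the qualitative findings of Shaeiri et al., but we make no quantitative claim about their networks. Several questions remain:

- Our first layer is pixelwise and has no biases. Larger filters, ReLU units and non-monotone schedules are not covered.
- The lower bounds use the initial scale $|w_{ij}|\le1$. On binary data, a hand-set threshold, or initial weights of size $V$, would remove the need for a schedule.
- Permanent failure is proved for steps that are small compared with the weight decay. Larger steps may behave differently.
- The jump thresholds match as $\Lambda/m\to\infty$, while the rates $\nu_i^\pm$ differ by a factor $O(\sqrt m/\delta)$. The exact criterion under weak weight decay is open, as is the optimal number of stages for deep heads.

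## Appendix A. Proofs

Write $\rho(u)=-\ell'(u)=1/(1+e^u)$. At the current step, let $\gamma=1-\epsilon_s$ and $\bar\gamma=1+\epsilon_s$. A superscript $+$ denotes the next iterate, and unmarked norms are Euclidean. In the Bernoulli model we take $\theta_i=1$, by changing the signs of $x_i$ and $w_{ij}$. A perturbed pixel is then $x_i'=yb_iz_i$ with $z_i\in[\gamma,\bar\gamma]$.

**Lemma 1.** *Let $0<\eta\Lambda\le1$ and $v_{s+1}=(1-\eta\Lambda)v_s-\eta(g_s+e_s)$. Suppose that $\|e_s\|\le\eta$, $\|g_s\|\le G$ and $\langle v_s,g_s\rangle\ge-\mu\|v_s\|$, where $\mu\ge0$. Then*
$$\|v_s\|\le(1-\eta\Lambda)^{s/2}\|v_0\|+\frac{\mu+\eta}\Lambda+(G+\eta)\sqrt{\eta/\Lambda}.$$

*Proof.* Expand the square and use $2(\mu+\eta)\|v\|\le\Lambda\|v\|^2+(\mu+\eta)^2/\Lambda$. This gives
$$\|v^+\|^2\le(1-\eta\Lambda)\|v\|^2+\eta(\mu+\eta)^2/\Lambda+\eta^2(G+\eta)^2.$$
Iterate and take square roots. ∎

### Preliminaries for the two-layer network

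Let $F_i(z)=\sum_ja_{ij}\sigma(w_{ij}z)$, which is odd. The worst-case margin is $M=\sum_iX_i$, where $X_i=\min F_i$ if $b_i=1$ and $X_i=-\max F_i$ otherwise. Both extrema are over $[\gamma,\bar\gamma]$. The $X_i$ are independent, and

$$-g^{a_{ij}}=\mathbb E[\rho(M)b_i\sigma(w_{ij}z_i)],\qquad -g^{w_{ij}}=a_{ij}\,\mathbb E[\rho(M)b_i\sigma'(w_{ij}z_i)z_i].\tag{3}$$

Since $\rho$ decreases, and $X_i$ is independent of $M-X_i$,

$$-\langle a_i,g^{a_i}\rangle=\mathbb E[\rho(M)X_i]\le\mathbb E\rho(M-X_i)\cdot\mathbb EX_i.\tag{4}$$

Also $\mathbb EX_i=p_i\min F_i-q_i\max F_i\le2t_i\|a_i\|_1$. Apply Lemma 1 with $\mu=2t_i\sqrt m$ and $G=\sqrt m$, noting that $\Lambda\ge30m$. At every step,

$$\|a_i\|\le\frac{2t_i\sqrt m}\Lambda+\sqrt\eta\le A_i:=\frac{2.1\,t_i\sqrt m}\Lambda,\qquad\|a_i\|_1\le\frac{2.1\,t_im}\Lambda.\tag{5}$$

In the next two proofs we fix a pixel and drop its index from $t,p,q,\Gamma,A,\nu^\pm$. The letters $a,w$ refer to any one of its units. We use repeatedly that $\Gamma^\alpha\ge1+4t\alpha$ for $\alpha\ge0$.

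### Proof of Theorem 1, part 1

The map $(a,w)\mapsto(-a,-w)$ is a symmetry of training, so assume that every $w$ is initially positive.

**Step 1: the recurrence.** Suppose that all units of the pixel have $a>0$ and $w>0$. Every term of $F_i$ is then nondecreasing. At any minimizer $z$, each term has the same value as at $\gamma$. Hence either $z=\gamma$, or all units are saturated at both $z$ and $\gamma$. The same holds for a maximizer and $\bar\gamma$.

We may therefore evaluate (3) at the endpoints. Put $P=\mathbb E[\rho(M)\mathbb I(b_i=1)]$ and $Q=\mathbb E[\rho(M)\mathbb I(b_i=-1)]$. Up to errors of size $\eta^2$,

$$\begin{aligned}a^+&=(1-\eta\Lambda)a+\eta\,[P\sigma(\gamma w)-Q\sigma(\bar\gamma w)],\\ w^+&=(1-\eta\lambda)w+\eta a\,[P\gamma\sigma'(\gamma w)-Q\bar\gamma\sigma'(\bar\gamma w)].\end{aligned}\tag{6}$$

In a clean step $z=1$, so (6) also holds when $a=0$.

**Step 2: bounds on $P$ and $Q$.** Let $M'=M-X_i$. Then $P=p\,\mathbb E\rho(M'+\min F_i)$ and $Q=q\,\mathbb E\rho(M'-\max F_i)$. By (5),
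$$0\le\min F_i+\max F_i\le1.4\,t\delta\le0.35\,\delta\log\Gamma.$$
Since $\rho(u+v)\ge e^{-v}\rho(u)$ for $v\ge0$,

$$P/Q\ge\Gamma^{1-0.35\delta}\ge1+3t.\tag{7}$$

Whatever the state of the other pixels, (5) and Assumption 1 give $\mathbb EM'\le4.2$ and $\operatorname{Var}M'\le1$. Thus $\mathbb E\max(M',0)\le5.2$. We have $\log\rho(u)\ge-\log2-\max(u,0)$, so Jensen's inequality gives

$$Q\ge q\,\mathbb E\rho(M')\ge\tfrac18e^{-5.2}\ge c_0\ge D^{-2}.\tag{8}$$

**Step 3: the clean phase.** Here $\gamma=\bar\gamma=1$ and $P-Q\ge3c_0t$. As long as $w\ge1/(2D)$, (6) gives $a^+\ge(1-\eta\Lambda)a+\eta D^{-4}$. So $a$ is positive after the first step, and $a\ge D^{-6}$ after $\lceil1/\eta\rceil$ steps. During these steps $w$ decreases by at most $2(2\lambda+\eta)<1/(2D)$.

Afterwards, $w$ increases by at least $\eta(3c_0tD^{-6}-\lambda-\eta)\ge\eta D^{-9}$ whenever $w<1$. If $w\ge1$, then $w^+\ge1-\eta$. Hence $w\ge1-\eta$ after at most $\lceil D^9/\eta\rceil$ further steps, and this persists.

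From then on $a^+\ge(1-\eta\Lambda)a+2\eta c_0t$. At step $T_0$ we therefore have $w\ge1-\eta$ and $a\ge c_0t/\Lambda$.

**Step 4: the ramp.** Let $W_s=\min_{-1\le r<s}(V_r^2+\nu^-\eta(s-r))$. Then
$$W_{s+1}=\min(W_s,V_s^2)+\nu^-\eta,$$
and slowness says that $V_s\le\Gamma^{1-\delta}\sqrt{W_s}$. We prove by induction that, for all $s\ge T_0$ and all units,

$$a\ge a_*:=c_0\delta t/\Lambda,\qquad w\ge1-\eta,\qquad w\ge(1-6\eta)\sqrt{W_s}.\tag{9}$$

This holds at $T_0$, where $W_s=1+\nu^-\eta$. Assume it at step $s$. Then $\gamma w\ge(1-6\eta)\Gamma^{\delta-1}\ge1/3$. By (7) and (8),
$$P\sigma(\gamma w)-Q\sigma(\bar\gamma w)\ge Q\big((1-6\eta)\Gamma^{0.65\delta}-1\big)\ge2c_0\delta t.$$
Hence $a^+\ge a_*$. For $w$ there are three cases.

- *Case $\gamma w\ge1$.* The gradient vanishes, so $w^+\ge(1-\eta)V_s$. Also $\sqrt{W_{s+1}}\le(1+\eta)V_s$.
- *Case $\gamma w<1\le\bar\gamma w$.* Here $w<D$ and $P\ge c_0$, so
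$$2w(w^+-w)\ge2\eta(c_0a_*/3-\lambda D^2-\eta D)\ge\eta c_0a_*/2=\nu^-\eta.$$
Thus $w^+\ge w$ and $(w^+)^2\ge w^2+\nu^-\eta\ge(1-6\eta)^2W_{s+1}$.
- *Case $\bar\gamma w<1$.* Since $w\ge1-\eta$, we have $\epsilon_s\le2\eta$. By (7), $P\gamma-Q\bar\gamma\ge2tQ$. As $2tc_0a_*\ge\lambda+\eta$, we get $w^+\ge w\ge1-\eta$. Also $\sqrt{W_{s+1}}\le(1+3\eta)(1+\eta)$.

In each case (9) holds at step $s+1$.

Finally, $\nu^-\ge D^{-8}$, so $\nu^-\eta T_0\ge V^2$. The recursion for $W_s$ then gives $W_s\ge V^2$ for all $s\ge s_1+T_0$. ∎

### Proof of Theorem 1, part 2

**Step 1: weights grow only as far as needed.** If $|w|\ge V_s$, the unit is saturated on all of $[\gamma,\bar\gamma]$. Its gradient vanishes, so $|w^+|\le(1-\eta\lambda)|w|+\eta^2\le|w|$. Otherwise $|w^+|\le V_s+\eta(2A+\eta)\le V_s+\eta$. By induction,
$$|w_{r+1}|\le V_r+\eta\qquad\text{for all }r\ge-1.$$

**Step 2: weights grow at a bounded rate.** Since $|u\sigma'(u)|\le1$, (3) gives $|wg^w|\le A$ and $|g^w|\le2A$. Hence
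$$(w^+)^2\le w^2+2\eta A+3\eta^2D\le w^2+\nu^+\eta.$$
Together with Step 1, this gives $|w_s|\le\sqrt{V_r^2+\nu^+\eta(s-r)}+\eta$ for all $r<s$.

Now let (2) fail at $(r,s)$, and put $U=V_s/\Gamma$. Then $U>\Gamma^\delta$, and

$$|w_s|\le U\Gamma^{-\delta}+\eta\le U-(\Gamma^\delta-1)+\eta\le U-4t\delta+\eta.\tag{10}$$

**Step 3: a cancelling attack.** Consider the attack

$$z_i=1/V_s\ \text{ if }b_i=1,\qquad z_i=\Gamma/V_s\ \text{ if }b_i=-1.\tag{11}$$

Both values lie in $[1/V_s,1]$, so the attack is admissible at every step $u\ge s$. If all units have $|w|\le U$, then $F_i$ is linear on $[0,\Gamma/V_s]$. The contribution of the pixel under (11) then has mean $(p-q\Gamma)F_i(1/V_s)=0$. It follows that $\mathbb EX_i\le0$, and (4) gives $\langle a_i,g^{a_i}\rangle\ge0$.

**Step 4: the attack works forever.** Suppose that all units have $|w_v|\le U$ for $s\le v\le u$. Lemma 1 with $\mu=0$ gives, for these $v$,
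$$\|a_i(v)\|\le(1-\eta\Lambda)^{(v-s)/2}A+\sqrt\eta.$$
Also $|w^+|\le(1-\eta\lambda)|w|+\eta(2\|a_i\|+\eta)$. Summing, and using $1-\sqrt{1-\eta\Lambda}\ge\eta\Lambda/2$,
$$|w_{u+1}|\le|w_s|+\frac{4A}\Lambda+\frac{3\sqrt\eta}\lambda\le|w_s|+2t\delta.$$
By (10), this is at most $U$, which closes the induction. ∎

The same recursion shows that $\limsup_u|w_u|\le3\sqrt\eta/\lambda<\frac12$ for the units of a lost pixel.

### Proof of Theorem 1, part 3

Orient the kept units so that $w>0$. Consider steps after $s_1+T_0+\eta^{-1}\log(1/\eta)$. Each lost pixel has $\|a_i\|\le2\sqrt\eta$. Each kept unit has $\sigma(wz)\ge1-6\eta$ on $[\gamma,\bar\gamma]$. Hence, under every admissible perturbation, the margin is within $D^2\sqrt\eta$ of $\sum_{i\in I,j}a_{ij}b_i$.

Since $\rho$ is $\frac14$-Lipschitz, the kept output weights follow gradient descent on
$$\mathbb E\,\ell\Big(\sum_{i\in I,\,j}a_{ij}b_i\Big)+\frac\Lambda2\|a\|^2,$$
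with a gradient error of norm at most $D^3\sqrt\eta$. This function is $\Lambda$-strongly convex and $(\Lambda+dm)$-smooth, so an exact step is a $(1-\eta\Lambda)$-contraction. By symmetry, its minimizer is $a_{ij}=c_i/m$.

After $\eta^{-1}\log(1/\eta)$ further steps, the distance to the minimizer is at most $D^3\sqrt\eta$. The error in $f$ is then at most $2D^4\sqrt\eta\le D^{-10}$. ∎

### Proof of Corollary 1

1. Some step has $V_s\ge V^{1/N}V_{s-1}\ge\Gamma_i^{1+2\delta}V_{s-1}$. Since $\Gamma_i^{2\delta}-1\ge8t_i\delta>\nu_i^+\eta$, condition (2) with parameters $(\Gamma_i^{1+\delta},\nu_i^+)$ fails at $r=s-1$.

   Apply (11) to these pixels and leave the others unperturbed. Their total contribution $Y$ to the margin has mean zero, and is independent of the label and the other pixels. By Jensen's inequality, $L_\epsilon$ is at least the logistic loss of a function of the other pixels. That loss is at least the conditional entropy.

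2. If $r$ and $s$ lie in equal or adjacent stages, then $V_s\le V^{1/N}V_r$. Otherwise $s-r\ge T_0$, so $\nu_i^-\eta(s-r)\ge V^2$. The schedule is therefore $(V^{1/N},\nu_i^-)$-slow.

3. In the first case all pixels are kept. The $c_i$ are equal by symmetry, and are at least $D^{-5}/2$ by (9) and the proof of Theorem 1, part 3. As $d$ is odd, $f$ has the sign of $\sum_ix_i$ on the whole perturbation set of $x$. This is the Bayes rule, and Hoeffding's inequality bounds its error by $e^{-2dt^2}$.

   In the second case all pixels are lost, so $L_\epsilon\ge\log2$. The margin $Y$ is a sum of independent centered two-point variables, each with kurtosis $(1-3pq)/(pq)\le3$. Thus $\mathbb EY^4\le3(\mathbb EY^2)^2$, and Hölder's inequality gives $(\mathbb E|Y|)^2\ge\mathbb EY^2/3$. Since $Y$ is centered, Cauchy–Schwarz gives $(\mathbb E|Y|/2)^2\le\Pr(Y\le0)\,\mathbb EY^2$. So $\Pr(Y\le0)\ge1/12$; this is trivial if $Y=0$.

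   Eventually all $|w_{ij}|\le\frac12$, and $f(x')=\langle v,x'\rangle$ is linear on admissible inputs. If $v=0$, the robust error is $1$. Otherwise, a robustly correct prediction requires $\sum_iv_ib_i+\|v\|_1>(1+\epsilon)\|v\|_1$. By Markov's inequality, this has probability at most $(1+2t)/(1+\epsilon)$. ∎

### Proof of Corollary 2

A schedule that does not lose every pixel is $(\Gamma^{1+\delta},\nu^+)$-slow.

1. Condition (2) at $(s_0,s_1)$ gives $\nu^+\tau\ge V^2/3^{2.2}-1\ge V^2/14$.

2. This ramp is $(1,\nu^-)$-slow, and its ramp time is at most $V^2/\nu^-+\eta$.

3. Let $r$ be the last step with $V_r\le V/\Gamma^2$. Since $\Gamma^2-1\le32t$ and $\epsilon\ge8/9$, a linear ramp has $\eta(s_1-r)\le36t\tau/V+\eta$. Condition (2) at $(r,s_1)$ gives
$$\nu^+\eta(s_1-r)\ge V^2(\Gamma^{-2-2\delta}-\Gamma^{-4})\ge tV^2/12.$$
Hence $\tau=\Omega(V^3/\nu^+)$. ∎

### Proof of Theorem 2

**Lemma 2.** *Let $\frac13\le q/p<1$ and $0<\gamma\le z_*/2$, and let $K\le0.3\,z_*/\gamma$ be a positive integer. There are probability measures $\pi_1,\pi_{-1}$ on $[\gamma,z_*]$ such that $p\int z^l\,d\pi_1=q\int z^l\,d\pi_{-1}$ for all odd $l\le K$.*

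*Proof.* The attainable vectors of differences form a compact convex set. If it misses $0$, separation gives an odd polynomial $h$ of degree at most $K$ with $p\min h>q\max h$ on $[\gamma,z_*]$. This forces $\max h>0$. After scaling, $r<h\le1$ on the interval, where $r=q/p$.

The function $(1+r^2-2h(z)^2)/(1-r^2)$ is a polynomial of degree at most $K$ in $z^2$. It is bounded by $1$ in absolute value for $z^2\in[\gamma^2,z_*^2]$, and it equals $\cosh(2\operatorname{artanh}r)$ at $0$.

A polynomial of degree at most $K$ that is bounded by $1$ on $[-1,1]$ is bounded by $\cosh(K\operatorname{arccosh}|v|)$ at every real $|v|>1$ (Rivlin, 1990). After an affine change of variable, this bounds the value at $0$ by $\cosh(2K\operatorname{artanh}(\gamma/z_*))$. Hence
$$K\ge\frac{\operatorname{artanh}(1/3)}{\operatorname{artanh}(\gamma/z_*)}>0.3\,z_*/\gamma,$$
a contradiction. ∎

Below, $C$, $C_1$ and $\omega$ depend only on the quantities fixed in the theorem. Write $f=\langle a,\phi(h)\rangle$.

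**Step 1: the head stays bounded.** All activations are bounded by $1$. So the gradient of each head layer is bounded in terms of the norms of the layers above it. By (1), a layer whose gradient is bounded by $G$ has norm at most the larger of its initial norm and $(G+1)/\Lambda$. Induction from the output downward bounds all head weights by $C$.

It follows that $|g^{w_{ij}}|\le C\|a\|$. The argument of Step 1 of Theorem 1, part 2, then gives $|w_{ij}(s)|\le V_{s-1}+C$.

On the strip $|\operatorname{Im}u|\le\pi/4$, we have $|\tanh u|\le1$ and $|\tanh'u|\le2$. Hence there is $\omega\in(0,1]$ such that, at every step, each coordinate of $\phi$ is holomorphic and bounded by $1$ on the polydisc $|h_{ij}|\le\omega$.

**Step 2: a nearly cancelling attack.** Put $U=V_{s-1}+C_1$, with $C_1$ chosen below, and put $z_*=\omega/(3U)$. Apply Lemma 2 to each pixel, with $\gamma=1/V_s$ and $K=\lfloor0.3\,z_*V_s\rfloor$. If $C_H$ is large enough, then $\gamma\le z_*/2$ and $K\ge3\log(1/\lambda)$.

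Draw $z_i\sim\pi_{b_i}$ independently. This attack is admissible from step $s$ on. Given $y$, the perturbed pixels are independent, and their moments up to order $K$ do not depend on $y$.

Suppose that all $|w_{ij}|\le U$. On the support of the attack, $h_{ij}=w_{ij}x_i'$. So each coordinate of $\phi$ agrees there with a function of $x'$ that is holomorphic and bounded by $1$ on $|x'_i|\le3z_*$. In any one variable, its Taylor remainder after degree $K$ is at most $3^{-K}/2$ on $[-z_*,z_*]$. Switching the pixels one at a time from their law given $y=1$ to their law given $y=-1$, we get
$$\|\mathbb E[y\phi]\|\le C3^{-K}\le\lambda^2.$$

The worst-case margin $M$ therefore has $\mathbb EM\le\lambda^2\|a\|$. Since $\rho(u)u\le u/2$ and $\ell(u)\ge\log2-u/2$,

$$\langle a,g^a\rangle\ge-\lambda^2\|a\|,\qquad L_\epsilon\ge\log2-C\lambda^2\ge\log2-\lambda.\tag{12}$$

**Step 3: induction.** Suppose that all $|w_{ij}|\le U$ at steps $s,\dots,u$. Lemma 1 and $\eta\le\lambda^2$ give
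$$\|a_v\|\le C(1-\eta\Lambda)^{(v-s)/2}+C\lambda\qquad(s\le v\le u).$$
Summing the first-layer updates as in Step 4 of Theorem 1, part 2, gives $|w_{ij}(u+1)|\le|w_{ij}(s)|+C$. This constant does not depend on $C_1$ or $C_H$. Choosing $C_1$ large, and then $C_H$, closes the induction. So (12) holds at every step from $s$ on. ∎

### Proof of Theorem 3

For $\xi=(w,\psi)\in[0,\infty)^d\times\Psi$, let $r_i=\min(1,\gamma w_i)$ and define
$$\Phi_\gamma(\xi)=\mathbb E\max_{u\in\prod_i[r_i,1]}J\big((x_iu_i)_i,y;\psi\big).$$
This function is nonnegative and $G$-Lipschitz. It equals the regularized adversarial loss whenever all $\bar\gamma w_i\ge1$. It depends on $\gamma$ and $w$ only through $\gamma w$. Put $\tau=\eta T$, and let $g$ now include the term $\Lambda\psi$.

**Step 1: the gradient.** Assume that all $\bar\gamma w_i\ge1$. Fix a sample and its maximizer $u$, and let $\beta_i=\partial J/\partial u_i$ there. Optimality leaves three cases for each coordinate. In each case we also choose a coordinate $u_i'$ that is feasible for another point $\xi'$.

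- If $u_i=1$, the gradient in $w_i$ is $0$. Take $u_i'=1$.
- If $r_i<u_i<1$, then $\beta_i=0$ and the gradient is $0$. Take $u_i'=\max(u_i,r_i')$.
- If $u_i=r_i<1$, then $\beta_i\le0$ and the gradient is $\beta_i\gamma$. Take $u_i'=r_i'\le\gamma w_i'$.

In every case $|u_i'-u_i|\le|w_i'-w_i|$, and $\beta_i(u_i'-u_i)$ is at least the gradient times $w_i'-w_i$. Smoothness of $J$ and averaging give

$$\Phi_\gamma(\xi')\ge\Phi_\gamma(\xi)+\langle g,\xi'-\xi\rangle-\tfrac G2\|\xi'-\xi\|^2.\tag{13}$$

Moreover $\|g\|\le G$ and $g^{w_i}\le0$. Since $g^{w_i}=0$ when $w_i\ge V$, induction gives
$$1-\epsilon_0/2\le1-\tau(2\lambda V+\eta)\le w_i\le V+\eta(G+\eta)+\tau\eta\le2V.$$
In particular, $\bar\gamma w_i\ge1$ throughout.

**Step 2: the envelope.** Let $\kappa=G^2/\delta$, so that $\kappa\ge G$ and $\eta\kappa\le1$. Define
$$E_s=\min_{\xi'}\ \Phi_{\gamma_s}(\xi')+\kappa\|\xi'-\xi_s\|^2.$$
Let $\hat\xi=(\hat w,\hat\psi)$ be a minimizer, and put $n=\|\hat\xi-\xi_s\|$. From $\Phi(\hat\xi)+\kappa n^2\le\Phi(\xi_s)$ we get $n\le1$, and (13) gives $\langle g,\hat\xi-\xi_s\rangle\le-\kappa n^2/2$.

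To bound $E_{s+1}$, use the point $\tilde\xi=(\hat w\gamma_s/\gamma_{s+1},\hat\psi)$. It satisfies $\Phi_{\gamma_{s+1}}(\tilde\xi)=\Phi_{\gamma_s}(\hat\xi)$. Write
$$\tilde\xi-\xi_{s+1}=(\hat\xi-\xi_s)+\eta g+\zeta.$$
The vector $\zeta$ collects the first-layer decay, the gradient error and the rescaling. Since $\gamma_s/\gamma_{s+1}-1\le V/T$ and $\|\hat w\|\le3V\sqrt d$,
$$\|\zeta\|\le\eta(2\lambda V\sqrt d+\eta)+3V^2\sqrt d/T.$$
Expanding the square,
$$E_{s+1}-E_s\le\kappa\big(-\eta\kappa n^2+2n\|\zeta\|+2\|\zeta\|^2+2\eta^2G^2\big)\le3\|\zeta\|^2/\eta+2\kappa\eta^2G^2.$$

**Step 3: summation.** Summing over the $T$ steps,
$$E_T-E_0\le\frac{54dV^4}\tau+6\tau(2\lambda V\sqrt d+\eta)^2+2\kappa G^2\eta\tau\le2\delta.$$
By the Lipschitz property, $E_0$ exceeds the initial regularized clean loss by at most $G\sqrt d\,\epsilon_0=\delta$. By the same property, $\Phi_{\gamma_T}(\xi_T)\le E_T+G^2/(4\kappa)\le E_T+\delta$. Adding these bounds proves the theorem. ∎
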